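\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,latexsym,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{{\em Proof. }}{\hfill $\Box$ \vspace{1em}}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\Var}{{\mathbb V}{\rm ar}}
\newcommand{\taum}{\tau_{{\rm mix}}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{A short proof of fast mixing for Latent Dirichlet Allocation, up to the names of the topics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Jonasson states that the Gibbs sampler for Latent Dirichlet Allocation with two topics, two words and two documents of length $m$ mixes in $O(m^2\log m)$ steps from all starting states outside a set of posterior probability $m^{-10}$. The statement needs one correction: the two topics must be allowed to exchange names. Without this it is false, since we show that the exchange takes exponential time. We give a short proof of the corrected theorem, with the same time bound, the same exceptional probability and a wider range of accuracies. The idea is to keep the four continuous parameters of the model instead of integrating them out. After a trigonometric substitution, the main estimate follows from the Cauchy--Schwarz and Efron--Stein inequalities.
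\end{abstract}

\noindent{\em AMS Subject classification:\/ 60J10}\\
\noindent{\em Key words and phrases:\/ mixing time, Gibbs sampler, topic model, Poincar\'e inequality, label switching}\\
\noindent{\em Short title: A short proof of fast mixing for LDA}

\section{Introduction}

Posterior distributions of latent variables are commonly explored by Markov chain Monte Carlo, and the output can be trusted only if the chain has been given time to forget where it started. A standard choice of chain is the Gibbs sampler, which in each step selects a coordinate uniformly at random and redraws it from its conditional distribution given the others.

Latent Dirichlet Allocation (LDA), due to Blei, Ng and Jordan \cite{BNJ}, is a model for text in which a latent topic stands behind every word. We consider the instance studied by Jonasson \cite{Jfast}. There are two documents of length $m$, two topics $A$ and $B$, and two words $1$ and $2$. The parameter $\omega=(\theta_1,\theta_2,u,v)$ has a uniform prior on $[0,1]^4$. Given $\omega$, the $2m$ positions are filled independently. A position in document $d$ gets topic $A$ with probability $\theta_d$, and then gets word $1$ with probability $u$ if its topic is $A$ and with probability $v$ if its topic is $B$.

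Only the words are observed. As in \cite{Jfast}, word $1$ occurs $a_dm$ times in document $d$, where
\[a_1=3/10,\qquad a_2=6/10\]
and $m\to\infty$ through multiples of $10$. Let $\pi_R$ be the posterior distribution of the topics on $S=\{A,B\}^{2m}$, and let $P$ be the transition matrix of its Gibbs sampler $R$.

\begin{definition}
For probability measures $\mu$ and $\nu$ on $S$, put $\|\mu-\nu\|_{TV}=\max_{E\subseteq S}(\mu(E)-\nu(E))$. The mixing time $\taum(\kappa,x)$ is the first $t$ for which $\|P^t(x,\cdot)-\pi_R\|_{TV}\le\kappa$.
\end{definition}

Theorem 1.3 of \cite{Jfast} asserts that $\taum(\kappa,x)\le C(\kappa)m^2\log m$ for $\kappa=\Omega(1/m)$ and all $x$ in a set of posterior probability $1-m^{-10}$. This has to be read with care, because the model does not change when the two topics trade names.

\begin{definition}
Let $\bar z$ be the state obtained from $z\in S$ by interchanging $A$ and $B$ everywhere. A set or a function is symmetric if it is invariant under $z\mapsto\bar z$. Let $\Delta(z)$ be the number of $A$'s in document $1$ minus the number of $A$'s in document $2$. When $\Delta(x)\ne0$, the phase of $x$ is $S_x=\{z:\Delta(z)\Delta(x)>0\}$.
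\end{definition}

Since $\Delta(\bar z)=-\Delta(z)$, the two phases are mirror images of each other.

\begin{theorem}\label{main}
There are constants $c>0$ and $C_0<\infty$ and, for all large $m$, a set $G\subseteq S$ with $\pi_R(G)\ge1-m^{-10}$ such that the following holds. Let $x\in G$, $e^{-cm}\le\kappa<1$ and $t_0=C_0m^2\log(m/\kappa)$.
\begin{itemize}
\item[(i)] For all $t\ge t_0$ and all symmetric $E\subseteq S$,
\[|P^t(x,E)-\pi_R(E)|\le\kappa.\]
\item[(ii)] We have $\Delta(x)\neq0$, and for all $t_0\le t\le e^{cm}$,
\[\|P^t(x,\cdot)-\pi_R(\,\cdot\mid S_x)\|_{TV}\le\kappa.\]
\item[(iii)] For all $t\le e^{cm}$,
\[\|P^t(x,\cdot)-\pi_R\|_{TV}\ge\tfrac12-e^{-cm}.\]
\end{itemize}
\end{theorem}

For $\kappa=\Omega(1/m)$ we have $t_0=O(m^2\log m)$. Thus (i) is the theorem of \cite{Jfast} with $z$ and $\bar z$ identified. Equivalently, $R$ is within $\kappa$ of $\pi_R$ itself after time $t_0$ if a fair coin decides whether it starts from $x$ or from $\bar x$.

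Part (iii) shows that the correction cannot be avoided: {\em the literal statement in \cite{Jfast} is false for every fixed $\kappa<1/2$.} For fixed $\kappa>1/2$ it follows from (ii), since each phase has probability $1/2-o(1)$ by (\ref{neck}) below. The discrepancy arises because \cite{Jfast} locates the posterior near a surface parametrized by $u\le3/10$ and $v\ge6/10$, and leaves out the mirror image of that surface. The argument there therefore concerns a single phase, as in (ii).

The proof in \cite{Jfast} integrates out $\omega$ and applies Stirling's formula. It continues with a computer-assisted study of a Hessian along the surface, and then bounds the conductance of three successive chains by canonical paths. None of these steps is needed here. We use instead that the topics are independent given $\omega$, together with the inequality of Efron and Stein (see \cite[Theorem 3.1]{BLM}).

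\begin{lemma}\label{ES}
If $X=(X_1,\ldots,X_n)$ has independent coordinates and $f(X)$ is square integrable, then
\[\Var(f(X))\le\sum_{i=1}^n\E[\Var(f(X)\mid X_{-i})],\]
where $X_{-i}$ is $X$ with coordinate $i$ removed.
\end{lemma}

Parts (ii) and (iii) also use Hoeffding's inequality (see \cite[Theorem 2.8]{BLM}).

\begin{lemma}\label{Hoeff}
If $X$ is a sum of $n$ independent random variables, each confined to an interval of length $1$, then $\Pro(X\le\E[X]-r)\le e^{-2r^2/n}$ for $r\ge0$.
\end{lemma}

These two lemmas are the only results that we quote.

\smallskip

{\bf Remarks on notation.} The letter $C$ denotes a finite positive constant that does not depend on $m$ and may change between occurrences. We write $Pf(x)=\sum_zP(x,z)f(z)$. A function on a closed interval is unimodal if it is nondecreasing up to some point, called a mode, and nondecreasing in the reverse direction from the right endpoint to that point. The mode may be an endpoint.

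\smallskip

{\bf Other remarks.} The ingredients of the proof are known. Writing a measure as a mixture of product measures in order to prove a functional inequality is the method of Bauerschmidt and Bodineau \cite{BB}. Eldan, Koehler and Zeitouni \cite{EKZ} compare the Gibbs sampler of a mixture with those of its components, as we do in (\ref{local}); see also Liu \cite{Liu}. Combining a Poincar\'e inequality for the mixing measure with a bound on the score is the two-scale argument, see Otto and Reznikoff \cite{OR} and Srinivasan \cite{Sri}. Poincar\'e inequalities with an additive error are those of R\"ockner and Wang \cite{RW}. Grouping the states by their topic counts comes from \cite{Jfast}, and Proposition \ref{class} is a condensed form of the coupling that ends that paper.

The work closest in method is that of Kumar, Sarkar, Tian and Zhu \cite{KSTZ}, who localize the parameter posterior of a Gaussian mixture model and then use a two-scale argument. Their localized posterior is strongly log-concave. Ours is spread along a surface that reaches the boundary of the parameter space, where the Fisher information blows up. The step specific to this paper is the substitution (\ref{sub}), a version of the classical arcsine transformation, which removes this singularity.

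On LDA itself, a corpus with three documents and three words for which mixing is exponentially slow is given in the corrigendum to \cite{Jslow}. The recent paper \cite{JOU} develops a general theory, with applications to LDA, for chains attracted to a nondegenerate point, which is not the situation here. It also distinguishes label switching from other causes of slow mixing. Label switching is a familiar feature of mixture models, see \cite{CHR}.

\section{Proof of Theorem \ref{main}}

We begin with two standard consequences of the Cauchy--Schwarz inequality. The first is a crude Poincar\'e inequality, whose last step is the perturbation argument of Holley and Stroock \cite{HS}. The second is a form of the Cram\'er--Rao bound.

\begin{lemma}\label{poinc}
Let $\rho(y)=h(y)\rho_1(y_1)\cdots\rho_n(y_n)$ be a probability density on a closed box with sides of length at most $2$. Suppose that the $\rho_r$ are unimodal probability densities and that $\sup h\le M\inf h$. Then every smooth function $g$ on the box satisfies
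\[\Var_\rho(g)\le4M\,\E_\rho[|\nabla g|^2].\]
\end{lemma}

\begin{proof}
First let $n=1$ and $h=1$, and let $b$ be a mode. Since $\rho(x)\le\rho(y)$ for $y$ between $x$ and $b$,
\[(g(x)-g(b))^2\rho(x)\le2\rho(x)\left|\int_b^xg'(y)^2\,dy\right|\le2\,\E_\rho[(g')^2].\]
Integrating over $x$ gives $\Var_\rho(g)\le4\E_\rho[(g')^2]$. Lemma \ref{ES} extends this to the product density $\rho_0=\rho_1\cdots\rho_n$. Finally, as $\Var(g)=\min_b\E[(g-b)^2]$,
\[\Var_\rho(g)\le(\sup h)\Var_{\rho_0}(g)\le4(\sup h)\E_{\rho_0}[|\nabla g|^2]\le4M\,\E_\rho[|\nabla g|^2].\]
\end{proof}

\begin{lemma}\label{CR}
Let $Z_1,\ldots,Z_n\in\{A,B\}$ be independent with $\Pro_y(Z_i=s)=\psi_{is}(y)^2$, where the $\psi_{is}$ are positive differentiable functions of a real parameter $y$ and $|\psi_{is}'|\le M$. Then every $f=f(Z)$ satisfies
\[\Big(\frac{d}{dy}\E_y[f]\Big)^2\le8M^2n\,\Var_y(f).\]
\end{lemma}

\begin{proof}
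The derivative equals $\E_y[fU]$, where $U=\sum_i2\psi'_{iZ_i}/\psi_{iZ_i}$. The terms of $U$ are independent, with mean $(\psi_{iA}^2+\psi_{iB}^2)'=0$ and variance $4(\psi_{iA}')^2+4(\psi_{iB}')^2\le8M^2$. Hence $\E_y[fU]^2\le\Var_y(f)\Var_y(U)\le8M^2n\,\Var_y(f)$.
\end{proof}

From now on $\Pro$, $\E$ and $\Var$ refer to the joint posterior of the parameter $\omega$ and the topics $Z=(Z_1,\ldots,Z_{2m})$, and a function $f$ on $S$ is identified with the random variable $f(Z)$. Put
\[p_d=\theta_du+(1-\theta_d)v,\qquad\ell_d(p)=p^{a_d}(1-p)^{1-a_d}.\]
The function $\ell_d$ is unimodal, with a unique maximum at $a_d$. By Bayes' formula, $\omega$ has density proportional to $F^m$, where $F(\omega)=\ell_1(p_1)\ell_2(p_2)$. Given $\omega$, the $Z_i$ are independent, with the following probabilities in document $d$:
\begin{equation}\label{table}
\begin{array}{c|cc}
 & \mbox{topic }A & \mbox{topic }B\\ \hline
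\mbox{word }1 & \theta_du/p_d & (1-\theta_d)v/p_d\\
\mbox{word }2 & \theta_d(1-u)/(1-p_d) & (1-\theta_d)(1-v)/(1-p_d)
\end{array}
\end{equation}
The joint posterior is invariant under $(\theta_1,\theta_2,u,v,Z)\mapsto(1-\theta_1,1-\theta_2,v,u,\bar Z)$. This map interchanges the event
\[H=\{|p_1-a_1|<1/20,\ |p_2-a_2|<1/20,\ u<v\}\]
with the event $\bar H$ defined in the same way but with $u>v$.

Since $u=v$ forces $p_1=p_2$, the complement of $H\cup\bar H$ is the compact set where $|p_d-a_d|\ge1/20$ for some $d$. The maximum $F_1$ of $F$ on this set is smaller than $\max F=\ell_1(a_1)\ell_2(a_2)$. Fix $F_2\in(F_1,\max F)$. The set $\{F>F_2\}$ has positive prior probability and does not depend on $m$, so
\begin{equation}\label{eps}
\ep:=1-\Pro(H\cup\bar H)\le C(F_1/F_2)^m.
\end{equation}
Thus $\ep$ is exponentially small. We can now prove the main estimate.

\begin{proposition}\label{decay}
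For every symmetric $f:S\to[0,1]$ and every $t\ge0$,
\[\Var(P^tf)\le e^{-t/(Cm^2)}+\ep.\]
\end{proposition}

\begin{proof}
On $H$ we have $\theta_d=(v-p_d)/(v-u)$, so the constraints $\theta_1,\theta_2\in[0,1]$ say precisely that $u\le p_1$ and $v\ge p_2$. Substitute
\begin{equation}\label{sub}
u=p_1\sin^2\xi,\qquad1-v=(1-p_2)\sin^2\eta,
\end{equation}
which gives
\begin{equation}\label{sub2}
1-\theta_1=\frac{p_1\cos^2\xi}{v-u},\qquad\theta_2=\frac{(1-p_2)\cos^2\eta}{v-u}.
\end{equation}
In the coordinates $y=(p_1,p_2,\xi,\eta)$, the set $H$ is, up to its boundary, the box
\[[\tfrac5{20},\tfrac7{20}]\times[\tfrac{11}{20},\tfrac{13}{20}]\times[0,\tfrac\pi2]\times[0,\tfrac\pi2].\]
On this box each of $p_d$, $1-p_d$, $v-u$, $v$, $1-u$, $\theta_1$ and $1-\theta_2$ is smooth and at least $1/5$. This has two consequences.
\begin{itemize}
\item By the change of variables formula, the density of $y$ given $H$ is proportional to
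\begin{equation}\label{dens}
\frac{p_1(1-p_2)}{(v-u)^2}\cdot\ell_1(p_1)^m\cdot\ell_2(p_2)^m\cdot\sin2\xi\cdot\sin2\eta.
\end{equation}
The first factor lies in $[1/25,25]$ and the other four are unimodal. So Lemma \ref{poinc} applies with $M$ independent of $m$.
\item By (\ref{sub}) and (\ref{sub2}), the square root of every entry of (\ref{table}) is a smooth function on the closed box, positive in its interior and independent of $m$. Its partial derivatives are therefore bounded. So Lemma \ref{CR} applies to each coordinate of $y$, with $n=2m$ and $M$ independent of $m$.
\end{itemize}
For $g=\E[f\mid\omega]$, regarded as a function of $y$, the two lemmas give
\[\Var(g\mid H)\le C\,\E[|\nabla g|^2\mid H]\le Cm\,\E[\Var(f\mid\omega)\mid H].\]
Hence
\[\Var(f\mid H)=\Var(g\mid H)+\E[\Var(f\mid\omega)\mid H]\le Cm\,\E[\Var(f\mid\omega)\mid H].\]
As $f$ is symmetric, it has the same distribution given $\bar H$ as given $H$. With $b=\E[f\mid H]$ we get
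\begin{equation}\label{global}
\Var(f)\le\E[(f-b)^2]\le2\Pro(H)\Var(f\mid H)+\ep\le Cm\,\E[\Var(f\mid\omega)]+\ep.
\end{equation}

Next apply Lemma \ref{ES} given $\omega$. Since dropping $\omega$ from the conditioning can only increase an expected conditional variance,
\begin{equation}\label{local}
\E[\Var(f\mid\omega)]\le\sum_i\E[\Var(f\mid\omega,Z_{-i})]\le\sum_i\E[\Var(f\mid Z_{-i})].
\end{equation}
Now $Pf$ is the average of the $2m$ functions $\E[f\mid Z_{-i}]$. Convexity of the variance, followed by (\ref{local}) and (\ref{global}), gives
\[\Var(Pf)\le\Var(f)-\frac1{2m}\sum_i\E[\Var(f\mid Z_{-i})]\le\Var(f)-\frac{\Var(f)-\ep}{Cm^2}.\]
In other words $\Var(Pf)-\ep\le(1-1/(Cm^2))(\Var(f)-\ep)$. The function $Pf$ is again symmetric with values in $[0,1]$, so we may iterate.
\end{proof}

A single state can have exponentially small probability, so a variance bound does not yet control the chain started there. Say that two positions have the same {\em type} if they lie in the same document and carry the same word. Two states are in the same {\em class} if they have equally many $A$'s of each of the four types. There are at most $m^4$ classes.

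\begin{proposition}\label{class}
If $x$ and $x'$ are in the same class and $f:S\to[0,1]$, then
\[|P^tf(x)-P^tf(x')|\le me^{-t/(4m)}.\]
\end{proposition}

\begin{proof}
Let $\sigma:S\to S$ exchange the topics at two positions $i$ and $j$ of the same type. At most $m$ such exchanges take $x$ to $x'$, so it suffices to show that $h_t=P^tf-(P^tf)\circ\sigma$ satisfies $|h_t|\le e^{-t/(4m)}$. Since $\sigma$ preserves $\pi_R$, it commutes with $P$, and so $h_{t+1}=Ph_t$. Moreover, every $h_t$ vanishes on $D=\{z:z_i=z_j\}$.

A state $z\notin D$ has two neighbours $z^A,z^B\in D$, in which $i$ and $j$ both have topic $A$ or both have topic $B$. Given $\omega$, the two positions have the same probability $q$ of topic $A$, and $q^2+(1-q)^2\ge2q(1-q)$. Multiplying by the conditional probability of the remaining topics and averaging over $\omega$ gives $\pi_R(z^A)+\pi_R(z^B)\ge2\pi_R(z)$. So one of the two neighbours, say $z'$, has $\pi_R(z')\ge\pi_R(z)$, and
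\[P(z,D)\ge\frac1{2m}\cdot\frac{\pi_R(z')}{\pi_R(z)+\pi_R(z')}\ge\frac1{4m}.\]
Therefore $\max|h_{t+1}|\le(1-1/(4m))\max|h_t|$, while $\max|h_0|\le1$.
\end{proof}

{\em Proof of part (i).} Let $G$ be the union of all classes $K$ with $\pi_R(K)\ge m^{-14}$, so that $\pi_R(G)\ge1-m^{-10}$. Let $x$ belong to such a class $K$ and let $f$ be the indicator of a symmetric set $E$. By Proposition \ref{class}, $P^tf(x)$ is within $me^{-t/(4m)}$ of $\E[P^tf\mid Z\in K]$. By Cauchy--Schwarz, the latter is within $(\Var(P^tf)/\pi_R(K))^{1/2}$ of $\E[P^tf]=\pi_R(E)$. Proposition \ref{decay} now gives
\begin{equation}\label{final}
|P^t(x,E)-\pi_R(E)|\le me^{-t/(4m)}+m^7\big(e^{-t/(Cm^2)}+\ep\big)^{1/2}\le\kappa/2
\end{equation}
for $t\ge t_0$ and $\kappa\ge e^{-cm}$. The last inequality holds by (\ref{eps}) when $c$ is small enough and $C_0$ and $m$ are large enough. \hfill$\Box$

\medskip

It remains to see that the chain stays in its phase.

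\medskip

{\em Proof of parts (ii) and (iii).} Let $\omega\in H$, and write $q_{dj}$ for the probability in (\ref{table}) of topic $A$ behind word $j$. The conditional expected fraction of $A$'s in document $d$ is $a_dq_{d1}+(1-a_d)q_{d2}$. This is within $1/20$ of $p_dq_{d1}+(1-p_d)q_{d2}=\theta_d$. Since $\theta_1-\theta_2=(p_2-p_1)/(v-u)\ge1/5$, we get $\E[\Delta\mid\omega]\ge m/10$. By Lemma \ref{Hoeff} and symmetry, the set $N=\{z:\Delta(z)=0\}$ satisfies
\begin{equation}\label{neck}
\pi_R(N)\le e^{-m/100}+\ep.
\end{equation}

Let $x\in G$ have class $K$. The exchanges $\sigma$ preserve $N$ and commute with $P$, so $P^s(\cdot,N)$ is constant on $K$. Stationarity then gives $\pi_R(K)P^s(x,N)\le\pi_R(N)$ for all $s\ge0$. Thus the chain started from $x$ visits $N$ by time $e^{cm}$ with probability at most
\[(e^{cm}+1)\,m^{14}\,(e^{-m/100}+\ep)\le\tfrac12e^{-cm},\]
after decreasing $c$ if necessary. In particular $x\notin N$. Since $\Delta$ changes by at most one in each step, the chain cannot leave $S_x$ without visiting $N$, and so
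\[P^t(x,S_x)\ge1-\tfrac12e^{-cm}\qquad\mbox{for }t\le e^{cm}.\]
By symmetry $\pi_R(S_x)\le1/2$, and (iii) follows.

For (ii), take any $E\subseteq S$ and let $E^*$ be the union of $E\cap S_x$ and its mirror image. For $t_0\le t\le e^{cm}$, the last display and (\ref{final}) give
\[P^t(x,E)\le P^t(x,E^*)+\kappa/2\le2\pi_R(E\cap S_x)+\kappa\le\pi_R(E\mid S_x)+\kappa.\]
This completes the proof of Theorem \ref{main}. \hfill$\Box$

\bigskip

{\bf Final remarks.} The same proof works for any fixed word frequencies $0<a_1<a_2<1$. One replaces $1/20$ by a positive number smaller than $a_1$, $1-a_2$ and $(a_2-a_1)/4$, and only the constants change.

It also works when $\theta_1$ and $\theta_2$ have ${\rm Beta}(\alpha,\alpha)$ priors for a fixed $\alpha>0$. The symmetry, (\ref{table}) and (\ref{eps}) remain valid. By (\ref{sub2}), the new prior changes the first factor of (\ref{dens}) by a function bounded away from $0$ and $\infty$, and replaces $\sin2\xi$ by $\sin\xi\,(\cos\xi)^{2\alpha-1}$, and likewise for $\eta$. This function is integrable, and it is increasing for $\alpha\le1/2$ and log-concave for $\alpha\ge1/2$. So Lemma \ref{poinc} still applies, and Theorem \ref{main} holds with constants depending on $\alpha$.

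At the end of \cite{Jfast} it is speculated that the mixing time has order $m^{3-2\alpha}\log m$ when $\alpha<1/2$. We conclude that no such slowdown occurs for starting states in $G$, up to the names of the topics. Like the theorem of \cite{Jfast}, our upper bounds make no claim about the remaining starting states.

\begin{thebibliography}{99}

\bibitem{BB} R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems, {\em J. Funct. Anal.} {\bf 276} (2019), 2582--2588.

\bibitem{BNJ} D. M. Blei, A. Y. Ng and M. I. Jordan, Latent Dirichlet allocation, {\em J. Mach. Learn. Res.} {\bf 3} (2003), 993--1022.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, {\em Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CHR} G. Celeux, M. Hurn and C. P. Robert, Computational and inferential difficulties with mixture posterior distributions, {\em J. Amer. Statist. Assoc.} {\bf 95} (2000), 957--970.

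\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, {\em Probab. Theory Related Fields} {\bf 182} (2022), 1035--1051.

\bibitem{HS} R. Holley and D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, {\em J. Stat. Phys.} {\bf 46} (1987), 1159--1194.

\bibitem{Jfast} J. Jonasson, Fast mixing for Latent Dirichlet Allocation, arXiv:1701.02960 (2017).

\bibitem{Jslow} J. Jonasson, Slow mixing for Latent Dirichlet Allocation, {\em Statist. Probab. Lett.} {\bf 129} (2017), 96--100. Corrigendum dated November 30, 2017, on the author's web page.

\bibitem{JOU} J. Jonasson, The mixing time of mean-field Gibbs--Ornstein--Uhlenbeck processes, arXiv:2610.08103 (2026).

\bibitem{KSTZ} S. Kumar, P. Sarkar, K. Tian and Y. Zhu, Posterior sampling in Gaussian mixture models beyond the clusterability threshold, arXiv:2612.29319 (2026).

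\bibitem{Liu} J. S. Liu, The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem, {\em J. Amer. Statist. Assoc.} {\bf 89} (1994), 958--966.

\bibitem{OR} F. Otto and M. G. Reznikoff, A new criterion for the logarithmic Sobolev inequality and two applications, {\em J. Funct. Anal.} {\bf 243} (2007), 121--157.

\bibitem{RW} M. R\"ockner and F.-Y. Wang, Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups, {\em J. Funct. Anal.} {\bf 185} (2001), 564--603.

\bibitem{Sri} V. Srinivasan, Two-scale criteria for Poincar\'e and log-Sobolev inequalities with applications to Markov chain Monte Carlo, arXiv:2509.15410 (2025).

\end{thebibliography}

\end{document}
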